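# On the Edge of the Spectrum of the Random Sign Hopping Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tridiagonal matrix with ones above the diagonal and independent fair signs below it has a limiting spectrum with an intricate outer edge. We determine how fast a matrix of size $N$ fills in this edge. Almost surely, the largest distance from a point of the edge to the nearest eigenvalue is $(\log N)^{-1/\kappa+o(1)}$. The constant $\kappa$ is given by a formula involving balanced words and is at least $0.614$, against $1/2$ for a Hermitian chain. Points of the edge are labelled by slopes. At every badly approximable slope we determine the Lifshitz tail of the density of states, up to logarithmic factors in the exponent. The Lifshitz exponent depends on the continued fraction of the slope and takes every value strictly between $1/3$ and $\kappa$. At the golden slope we compute it in closed form.

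## I. The Sign Model and Its Edge

Feinberg and Zee [1] proposed the hopping equation
$$\psi_{k+1}+w_{k-1}\psi_{k-1}=z\psi_k,\qquad w_k=\pm1 .$$
With open boundary conditions, a word $w=(w_1,\dots,w_n)$ gives a matrix $H_w$ of order $n+1$, with zeros on the diagonal, ones above it and the letters of $w$ below it. We write $H_N$ when the word consists of the first $N$ terms of a sequence of independent fair signs.

The eigenvalue distribution of $H_N$ converges almost surely to a non-random measure $\mu$, the density of states [3]. It is invariant under the eight symmetries generated by $z\mapsto\bar z$ and $z\mapsto iz$. The *edge* $\Gamma$ is the boundary of the unbounded component of the complement of $\operatorname{supp}\mu$.

Holz, Orland and Zee [2] explained the spectrum in terms of the curves contributed by periodic words. They attributed the sparse look of numerical spectra to the fact that a finite matrix contains very few of the possible words. Rigorous work since then has mostly concerned the spectrum of the infinite operator as a set. This set contains the unit disc [4], has many polynomial symmetries [5,6], and is conjectured to have a fractal boundary [4]. Those results do not say how long a word is needed to reach a given part of the edge, or how much mass lies there.

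For a Hermitian chain with two-valued disorder the answer is classical [7]. The mass within $\varepsilon$ of the edge behaves like $\exp(-c\varepsilon^{-1/2})$, and the extreme eigenvalue lies at a distance of order $(\log N)^{-2}$. In the sign model, the exponent $1/2$ is replaced by one that varies from point to point.

To state this, define polynomials $t_s(z)$, for rational $s\in[0,1]$ and $s=\infty$, by
$$t_\infty=0,\quad t_0=z,\quad t_1=-iz,\qquad t_{s\oplus s'}+t_{s\ominus s'}=t_st_{s'}. \tag{1}$$
Here $s=p/q$ and $s'=p'/q'$ are Farey neighbours, $s\oplus s'=(p+p')/(q+q')$, and $s\ominus s'=(p-p')/(q-q')$. The set $t_{p/q}^{-1}([-2,2])$ is the spectral curve of the word of length $q$ with $p$ evenly spread minus signs.

Follow the curve on which $t_r$ is real, coming in from infinity at the angle $\pi r/2$, until $t_r=2$. We call the point reached the *tip* $z_r$. For example, $z_0=2$, $z_{1/2}=1+i$, and $z_{1/3}=(\sqrt7+i)/2$. The last is an endpoint found in [2] for the word $\{++-\}$. Put
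$$\kappa=\limsup_{q\to\infty}\ \max_{p}\ \frac{\log q}{\log|t_{p/q}'(z_{p/q})|},\qquad 
\kappa_{\rm g}=\frac{\log\frac{3+\sqrt5}2}{\log\frac{5+\sqrt{21}}2}=0.614\ldots,$$
where $p/q$ runs over reduced fractions in $[0,\frac12]$.

**Theorem 1.** *We have $\kappa_{\rm g}\le\kappa<\infty$, and almost surely*
$$\max_{\zeta\in\Gamma}\operatorname{dist}(\zeta,\operatorname{spec}H_N)=(\log N)^{-1/\kappa+o(1)}.$$

Write $D(\zeta,\varepsilon)$ for a disc. An irrational number is *badly approximable* if its continued fraction digits are bounded.

**Theorem 2.** *The map $r\mapsto z_r$ extends to a continuous map $\alpha\mapsto z_\alpha$ on $[0,\frac12]$. The eight symmetric copies of its image make up $\Gamma$.*

*(a) For all $\zeta\in\Gamma$ and $0<\varepsilon<1$, we have $\mu(D(\zeta,\varepsilon))\ge\exp(-C\varepsilon^{-\kappa})$. At a tip, $\mu(D(z_r,\varepsilon))\ge\exp(-C_r\varepsilon^{-1/2})$.*

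*(b) Let $\alpha$ be badly approximable, with convergents $p_k/q_k$, and put $\Lambda_k=|t'_{p_k/q_k}(z_{p_k/q_k})|$. There is $C=C(\alpha)$ such that, for large $k$,*
$$q_k/k^{C}\le-\log\mu\big(D(z_\alpha,1/\Lambda_k)\big)\le Cq_k .$$

*(c) If, in addition, $\kappa(\alpha)=\lim\log q_k/\log\Lambda_k$ exists, then*
$$\mu(D(z_\alpha,\varepsilon))=\exp\big(-\varepsilon^{-\kappa(\alpha)+o(1)}\big),$$
*and almost surely $\operatorname{dist}(z_\alpha,\operatorname{spec}H_N)=(\log N)^{-1/\kappa(\alpha)+o(1)}$. The limit exists for every quadratic irrational, and equals $\kappa_{\rm g}$ if the digits are eventually $1$. Every number in $(\frac13,\kappa)$ equals $\kappa(\alpha)$ for some badly approximable $\alpha$.*

The main difficulty is the upper bound on the mass, since there is no variational principle. We show that an eigenvalue near $z_\alpha$ forces the matrix to contain a long balanced word of slope $\alpha$, and we find the forced length up to logarithmic factors.

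The transfer matrices generate a Kleinian group, and several of our tools originate in that subject. The tips are the cusps studied by Keen and Series [8]. The growth argument for traces is Bowditch's [11], and the zigzags and triangle inequalities of Section V are Jørgensen's [12]. The positivity in the Appendix corresponds to that of Guéritaud's tetrahedra [13], and its use to prove rigidity goes back to Choi [14]. For punctured torus groups, related descriptions of short curves, cusps and self-similarity are due to Minsky, Miyachi and McMullen [15–17]. Individual cusps for two parabolic generators are treated in [18]. The idea that only paths following a lamination penetrate a degenerate end is familiar from Cannon–Thurston theory [19]. Apart from Shimizu's lemma, the facts we quote about Kleinian groups are (R1)–(R3) of Section III.

## II. Basic Formalism

Put
$$U_\pm=\begin{pmatrix}z&\mp1\\1&0\end{pmatrix},\qquad T_w=U_{w_n}\cdots U_{w_1},\qquad 
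\Delta_w=\det(z-H_w)=(1,0)\,T_w\binom z1 .$$
Reversing $w$ does not change $\Delta_w$. For a random word of length $n$ we write $T_n$ and $\Delta_n$. The Lyapunov exponent $\gamma(z)=\lim n^{-1}\mathbb E\log\|T_n\|$ satisfies $\mu=\nabla^2\gamma/2\pi$ [3].

We work in the annulus $\mathcal K=\{\frac12\le|z|\le3\}$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. A *cutoff* for $D(\zeta,\varepsilon)$ is a smooth function $0\le f\le1$ that equals $1$ on this disc, vanishes outside $D(\zeta,2\varepsilon)$, and satisfies $|\nabla^2f|\le C\varepsilon^{-2}$.

The next estimate is standard. We prove it because we need uniformity in $z$.

**Lemma 1.** *For $z\in\mathcal K$, unit vectors $v,v'$, and $1\le k\le n$,*
$$\mathbb P\big(|\langle T_nv,v'\rangle|<e^{-k}\|T_nv\|\big)\le Ce^{-ck}.$$
*The same holds for $T_n^*$.*

*Proof.* For $z_0\ne0$, the group generated by the maps $y\mapsto z_0\mp1/y$ contains the translation by $2z_0$ and a conjugate of it with a different fixed point. So it is unbounded and has no finite orbit. By Furstenberg's theorem [20, Ch. 4], $\gamma_0=\gamma(z_0)>0$, and $n^{-1}\mathbb E\log\|T_nv\|\to\gamma_0$ uniformly in $v$. The same is true for adjoints.

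Fix a small $\eta>0$. For one large block length, these averages and the average for the norm lie within $\eta/2$ of $\gamma_0$, for all $z$ near $z_0$.

Let $M$ be the product of the last $k$ factors of $T_n$, and let $v''$ be the unit vector along $T_{n-k}v$. By Azuma's inequality, outside probability $Ce^{-ck}$,
$$\|M\|\le e^{(\gamma_0+\eta)k},\qquad \|Mv''\|,\ \|M^*v'\|\ge e^{(\gamma_0-\eta)k}.$$
Since $|\det M|=1$, the singular value decomposition gives, for large $k$,
$$|\langle Mv'',v'\rangle|\ge\frac{\|Mv''\|\,\|M^*v'\|}{2\|M\|}\ge e^{-k}\|Mv''\|.$$
Finally, cover $\mathcal K$ by finitely many such neighbourhoods. ∎

Applying the adjoint statement to the two coordinate vectors gives $\mathbb P(\|T_nv\|<e^{-k}\|T_n\|)\le Ce^{-ck}$ for $k\le n$. Also, $\|T_nv\|\ge e^{-Cn}\|T_n\|$ always. Hence, for every fixed matrix $M\neq 0$,
$$\mathbb E\log\|T_nM\|,\ \ \mathbb E\log\|MT_n\|\ \ge\ \mathbb E\log\|T_n\|+\log\|M\|-C. \tag{2}$$
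So $\mathbb E\log\|T_n\|$ is additive in $n$ up to a bounded error, and
$$\mathbb E\log\|T_n\|=n\gamma+O(1)\quad\text{on }\mathcal K. \tag{3}$$

**Lemma 2.** *Almost surely, the following holds for all large $N$. If $D(\zeta,2\varepsilon)\subset\mathcal K$ and $\mu(D(\zeta,\varepsilon))\ge C\varepsilon^{-2}N^{-1/3}$, then $H_N$ has an eigenvalue in $D(\zeta,2\varepsilon)$.*

*Proof.* By (2), the martingale obtained from $\log\|T_N\|$ by revealing the letters in order has bounded increments. Azuma's inequality, (3) and Lemma 1 show that, for each $z\in\mathcal K$,
$$\big|\log|\Delta_N(z)|-N\gamma(z)\big|\le N^{2/3}$$
outside probability $C\exp(-cN^{1/3})$. By Fubini and Borel–Cantelli, almost surely the exceptional set of $z$ eventually has area less than $1/N$.

All eigenvalues have modulus at most $2$, so the left side has $L^2(\mathcal K)$ norm $O(N)$. Its integral over $\mathcal K$ is therefore $O(N^{2/3})$. Now integrate $\log|\Delta_N|-N\gamma$ against $\nabla^2f$, where $f$ is a cutoff. ∎

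## III. Words and the Tips of Their Curves

The matrices
$$W_0=\begin{pmatrix}z&-1/z\\z&0\end{pmatrix},\qquad W_1=-i\begin{pmatrix}z&1/z\\z&0\end{pmatrix}$$
have determinant one. They are conjugate to $U_+$ and $-iU_-$ by $\operatorname{diag}(1/z,1)$, and we read them as the letters $+$ and $-$. A product whose letters, apart from the first and last, spell $w$ has lower left entry $z\Delta_w(z)$, up to a power of $i$.

For Farey neighbours $u<l$ put $W_{u\oplus l}=W_uW_l$. These are the Christoffel words. The identity $\operatorname{tr}AB+\operatorname{tr}A^{-1}B=\operatorname{tr}A\operatorname{tr}B$ gives $\operatorname{tr}W_s=t_s$. By induction from (1), $t_{p/q}$ has leading term $(-i)^pz^q$, and every Farey triangle $(u,s,l)$ satisfies
$$t_u^2+t_s^2+t_l^2=t_ut_st_l. \tag{4}$$
Consequently the two vertices $s,s'$ opposite an edge $(u,l)$ satisfy
$$t_s+t_{s'}=t_ut_l,\qquad t_st_{s'}=t_u^2+t_l^2. \tag{5}$$

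Let $F$ be the free group on $X,Y$, and let $G=F\rtimes\{1,S,R,SR\}$, where $S$ inverts both generators and $R$ exchanges them. For each $z\ne0$, $G$ acts by
$$X(y)=y+1,\quad Y(y)=\frac y{z^2y+1},\quad S(y)=-y,\quad R(y)=\frac1{z^2y}.$$
Then $W_0=XSR$ and $W_1=XR$. Put $P=\langle X,S\rangle$. For $g\in G$, let $\lambda(g)$ be the modulus of the lower left entry of a matrix of determinant one representing $g$.

Let $\Omega$ be the set of $z$ for which $z^2$ lies in the Riley slice. This means that $F$ acts discretely and its domain of discontinuity has a four-punctured sphere as quotient. We use the following facts, from [8,9]; see also [10, §§1–2].

* **(R1)** $\Omega$ is open and connected, has the eight symmetries, and contains $\{|z|>2\}$. On $\Omega$ the action of $F$ is discrete and faithful.
* **(R2)** For rational $r\in[0,1]$, the branch of $\{t_r\in(2,\infty)\}$ with asymptotic argument $\pi r/2$ is an arc in $\Omega$. It ends at a point $z_r\in\partial\Omega$, where $t_r=2$.
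* **(R3)** The points $z_r$ and their symmetric images are dense in $\partial\Omega$.

The literature states these in terms of $z^2$ and the Farey polynomials. Up to the relabelling $r\leftrightarrow1-r$, those polynomials are $2-t_r^2$. Indeed, both families start from $2$ and $2\mp z^2$, and both obey the four-punctured sphere recursion $f_s+f_{s'}+f_uf_l=8$. Since $t_{1-s}(i\bar z)=\overline{t_s(z)}$, it suffices to consider $r\le\frac12$.

If $g\notin P$, then $gXg^{-1}\in F$ does not commute with $X$. So on $\Omega$ the map $g$ does not fix $\infty$. Shimizu's lemma says that in a discrete group containing $y\mapsto y+1$, every nonzero lower left entry has modulus at least $1$. By continuity,
$$\lambda(g)\ge1\qquad(g\notin P,\ z\in\overline\Omega). \tag{6}$$
In particular $|t_s|\ge1$ for $s\in[0,1]$, and $|z\Delta_w|\ge1$ for every word $w$, on $\overline\Omega$. Thus $\mu(\Omega)=0$, and $1\le|z|\le2$ on $\partial\Omega$.

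Write $\alpha=[a_1,a_2,\dots]$ for a continued fraction with $a_1\ge2$. The *path* to $\alpha$ consists of the Farey edges $(u,l)$ with $0\le u<\alpha<l\le1$. The *level* of a vertex of the path is the least $j\ge1$ such that its denominator is at most $q_j$. The next proposition is proved in the Appendix.

**Proposition 3.** *There is a positive function $\Lambda$ on finite strings of positive integers, equal to $1$ on the empty string, with the following properties.*

*(i) $\Lambda(\mathbf{ab})\asymp\Lambda(\mathbf a)\Lambda(\mathbf b)$ and $\Lambda(n)\asymp n^3$. For strings of length $k$, we have $\Lambda(\mathbf a)\ge ce^{ck}$ and $\Lambda(1,\dots,1)\asymp\big(\frac{5+\sqrt{21}}2\big)^{k/2}$.*

*(ii) If $r=[\mathbf a]$, then $|t_r'(z_r)|\asymp\Lambda(\mathbf a)$, and $|t_r|\le C$ on $D(z_r,c/\Lambda(\mathbf a))$.*

*(iii) The map $r\mapsto z_r$ extends continuously to $[0,\frac12]$. If $r=[\mathbf a]$ and $\alpha=[\mathbf a,n,\dots]$, then $|z_\alpha-z_r|\le Cn^{-2}/\Lambda(\mathbf a)$.*

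*(iv) Let $\alpha$ be badly approximable, and allow constants to depend on $\alpha$. At $z_\alpha$ the traces on the path are bounded. Each path edge satisfies $\arg t_l\le0\le\arg t_u$. Its angle $\arg t_u-\arg t_l$ is at most $\pi/2$, and lies in $[c,\pi/2-c]$ with finitely many exceptions. If $s$ has level $j\le k$ and $|z-z_\alpha|\le c/\Lambda_k$, then*
$$|t_s(z)-t_s(z_\alpha)|\le C\Lambda_j|z-z_\alpha|.$$

Let $q(\mathbf a)$ be the denominator of $[\mathbf a]$. Then $1\le q(\mathbf{ab})/(q(\mathbf a)q(\mathbf b))\le2$. From (i) and $q(\mathbf a)\le\prod 2a_j$ we get $\log q\le C\log\Lambda+C$, so $\kappa<\infty$. Strings of ones give $\kappa\ge\kappa_{\rm g}$. Applying the definition of $\kappa$ to $[2,\mathbf a,\dots,\mathbf a]$ gives, for every string,
$$\Lambda(\mathbf a)\ge c\,q(\mathbf a)^{1/\kappa}. \tag{7}$$

## IV. Words That Reach the Edge

**Proposition 4.** *If $r=[\mathbf a]$ has denominator $q$ and $0<\rho\le1$, then*
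$$\mu\big(D(z_r,2\rho^2/\Lambda(\mathbf a))\big)\ge e^{-Cq/\rho}.$$

*Proof.* We may assume that $\rho$ is less than a small absolute constant. Put $\varepsilon=\rho^2/\Lambda(\mathbf a)$. By Proposition 3(ii) and Cauchy's estimate, $t_r$ is univalent on $D(z_r,2\varepsilon)$, with $|t_r'|\asymp\Lambda(\mathbf a)$ there. Take a cutoff $f$ for $D(z_r,\varepsilon)$ and define
$$M(w)=\frac1{2\pi}\int\log\|T_w\|\,\nabla^2f .$$
This is nonnegative, because $\log\|T_w\|$ is subharmonic.

We first find a word with large $M$. Write $t_r=2\cosh\ell$, and let $W^\circ$ be the traceless part of $W_r$. Then
$$W_r^m=\cosh(m\ell)\,I+\frac{\sinh m\ell}{\sinh\ell}\,W^\circ,\qquad \|W^\circ\|\ge|\sinh\ell|,$$
so
$$\log\|W_r^m\|=\log\Big|\frac{\sinh m\ell}{\sinh\ell}\Big|+\log\|W^\circ\|+O\big(\log(2+|\coth m\ell|)\big).$$

On $D(z_r,2\varepsilon)$ we can take $|\ell|\le C\rho$. Normalized area on this disc has density $O(\rho^{-2})$ in the $\ell$-plane, so the error term has bounded mean when $m\rho\ge1$. The second term is subharmonic. The function $\sinh m\ell/\sinh\ell$ is a polynomial in $t_r$ vanishing at $t_r=2\cos(\pi j/m)$, so it has at least $cm\rho-1$ zeros in $D(z_r,\varepsilon)$. The word $u$ of length $mq$ corresponding to $W_r^m$ therefore satisfies
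$$M(u)\ge cm\rho-C.$$

Now take a random word $w$ made of $2^{mq}$ blocks of length $mq$. Some block equals $u$ with probability at least $\frac12$. Condition on a specified block being $u$, so that $w=w'uw''$ with $w',w''$ independent. By (2), the nonnegative function
$$\log\big(\|T_{w'}\|\,\|T_u\|\,\|T_{w''}\|/\|T_w\|\big)$$
has bounded expectation at each $z$. Since $M(w'),M(w'')\ge0$, Markov's inequality bounds the conditional probability of $M(w)<M(u)/2$ by $C/M(u)$.

The expected number of blocks equal to $u$ is one. Summing over the blocks gives
$$\mathbb P\big(M(w)\ge M(u)/2\big)\ge\tfrac12-C/M(u).$$
Together with (3), this yields
$$mq\,2^{mq}\,\mu(D(z_r,2\varepsilon))\ge\mathbb EM(w)-C\ge M(u)/4-C.$$
Choose $m=\lceil C_1/\rho\rceil$, with $C_1$ so large that the right side exceeds $1$. ∎

This proves the assertion about tips in Theorem 2(a). For a general $\alpha\in[0,\frac12]$ and $L\ge1$, choose $k$ with $q_k\le L<q_{k+1}$, taking $q_{k+1}=\infty$ if the expansion ends. Put $\rho=q_k/L\ge1/(a_{k+1}+1)$. Propositions 3(iii) and 4 give
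$$\mu\big(D(z_\alpha,C\rho^2/\Lambda_k)\big)\ge e^{-CL}. \tag{8}$$
By (7) and $1/\kappa<2$, the radius is at most $CL^{-1/\kappa}$.

By (R3), the points $z_\alpha$ and their symmetric images make up $\partial\Omega$. So (8) shows that $\partial\Omega\subset\operatorname{supp}\mu$. Since $\mu(\Omega)=0$, it follows that $\Gamma=\partial\Omega$. This proves the opening statement of Theorem 2 and part (a).

## V. Words That Cannot Reach the Edge

Fix a badly approximable $\alpha$ and put $\zeta=z_\alpha$. In this section constants may depend on $\alpha$, and quantities are evaluated at $\zeta$ unless we say otherwise.

Let $\mathcal L$ consist of the subwords of the words $W_s$, for $s$ on the path, together with their reversals. For each path edge $(u,l)$, every later $W_s$ is a product of copies of $W_u$ and $W_l$. Take the first edge whose two denominators are at least $m$; they are at most $Cm$. A subword of length $m$ lies in a product of two of these factors. Hence $\mathcal L$ has $O(m)$ words of length $m$.

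**Proposition 5.** *For large $k$, every word $w$ such that $H_w$ has an eigenvalue in $D(\zeta,c/\Lambda_k)$ contains a word of $\mathcal L$ of length at least $q_k/k^C$.*

There is no restriction on the length of $w$. We will rewrite the continued fraction attached to $w$ as one in which every step contracts. The new fraction is stable under changes of $z$ unless it has a step of high level. We then show that such a step leaves a long subword of $\mathcal L$ in $w$.

### A. A covering by discs

Put $E_s=X^{-1}W_s$. If $s=u\oplus l$, then $E_s=E_uXE_l$. The matrices $E_0,E_1,E_{1/2}$ are traceless by direct calculation. If $E_u,E_s,E_l$ are traceless, their squares are $-I$, and so
$$E_uE_sE_l=X,\qquad E_{u\oplus s}=E_sE_lE_s^{-1},\qquad E_{s\oplus l}=E_sE_uE_s^{-1}.$$
Hence every $E_s$ is traceless, with lower left entry $\operatorname{tr}XE_s=t_s$. With $\pi_s=E_s(\infty)$,
$$E_s(y)=\pi_s-\frac1{t_s^2(y-\pi_s)}. \tag{9}$$
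Comparing lower left entries in $E_uE_s=-XE_l$ and $E_sE_l=-E_uX$, and then using (4), gives
$$\pi_u-\pi_s=\frac{t_l}{t_ut_s},\qquad \pi_s-\pi_l=\frac{t_u}{t_st_l},\qquad \pi_l-(\pi_u-1)=\frac{t_s}{t_ut_l}. \tag{10}$$

Call $h(s)=\operatorname{Im}\pi_s$ the *height* of $s$. We have $h(0)=h(1)=0$. By (10) and Proposition 3(iv), height does not decrease when a path vertex is replaced by the next one on its side. With finitely many exceptions it increases by an amount in $[c,C]$. The heights of the two ends of an edge differ by $O(1)$. Thus differences of level and of height along the path are comparable, up to an additive constant.

**Lemma 6.** *There is $\theta<1$ such that the discs $|y-\pi_s|\le\theta/|t_s|$, for $s$ on the path, and their images under $P$ cover $\mathbb C$.*

*Proof.* The three moduli $|t|$ at each Farey triangle of the path satisfy the strict triangle inequality. Indeed, suppose that traces $x,y,v$ of such a triangle have $|v|\ge|x|+|y|$. By (5), the trace across the edge $(x,v)$ has modulus at least
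$$(|v|^2-|x|^2)/|y|\ge|v|+|x|,$$
and similarly across $(y,v)$. One of these two edges is on the path. So the moduli grow by at least $1$ at every step in one direction along the path. This contradicts either boundedness or $t_\infty=0$. The argument also applies to limits of triangles far along the path, so the triangle inequalities hold with a uniform margin.

To each path triangle $(u,s,l)$ associate the zigzag through $\pi_u,\pi_s,\pi_l,\pi_u-1$, extended with period $1$. The first zigzag is the real axis with spikes attached, and the later ones move off to $+i\infty$. Passing from one to the next inserts one vertex and deletes one vertex per period, sweeping two triangles. By a winding number argument in $\mathbb C/\mathbb Z$, the swept triangles cover the closed upper half-plane.

By (5) and (10), each swept triangle has the following form. Its vertices belong to traces $x,y,v$ of a path triangle. If $v'$ is the other trace opposite the edge $(x,y)$, the sides joining the vertices of $(x,v)$, $(y,v)$ and $(x,y)$ have lengths $|y/xv|$, $|x/yv|$ and $|v'/xy|$.

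Let $A,B$ be the angles opposite $|x|,|y|$ in the Euclidean triangle with sides $|x|,|y|,|v|$. Let $B'$ be the angle opposite $|v'|$ in the triangle with sides $|x|,|y|,|v'|$. Take a point $\xi$ of the swept triangle, with barycentric coordinates $\nu_t$ for $t=x,y,v$, and put $m_t=\nu_t/|t|$. Writing $\pi(t)$ for the vertices, the cosine rule gives
$$\begin{aligned}\sum_t\nu_t\big(|t|^{-2}-|\xi-\pi(t)|^2\big)={}&(m_x-m_y)^2+m_v^2+2m_v(m_x-m_y)\cos B\\&+2m_xm_y(1+\cos B')+2m_ym_v(\cos A+\cos B).\end{aligned}$$
This is positive because $A+B<\pi$ and $B'<\pi$, and it is uniformly positive by compactness. So $\xi$ lies in one of the three discs, for a fixed $\theta<1$. The lower half-plane is covered by applying $S$. ∎

### B. A contracting continued fraction

The cosets $gP$, with edges $\{gP,gRP\}$, form the Bass–Serre tree of $\langle X\rangle*\langle Y\rangle$. We call its vertices *sites*. The prefixes of a word in $W_0,W_1$ trace a segment of this tree, without backtracking.

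The letter on an inner edge of such a segment is determined by the four surrounding sites, because a three-letter product has $\lambda=|z(z^2\mp1)|$ as a function of $z$. So if translates of two such segments share $d$ edges, the words share a subword of length $d-2$, possibly reversed.

For sites $v=gP$ and $a=g'P$, put $\lambda(v,a)=\lambda(g^{-1}g')$. The *position of $a$ seen from $v$* is $g^{-1}g'(\infty)$, defined up to the action of $P$. For $a\ne v$, let $h_v(a)$ be the modulus of its imaginary part. The distance between two positions seen from $v$ is
$$|a-b|_v=\frac{\lambda(a,b)}{\lambda(v,a)\lambda(v,b)}. \tag{11}$$
It is infinite if exactly one of $a,b$ is $v$. By (6), $\lambda(a,b)\ge1$ for distinct sites.

A *link* is a pair $\{gP,gE_sP\}$ with $s$ on the path. It has the level and height of $s$, and it spans a translate of the segment of $W_s$. Each end has height $h(s)$ when seen from the other.

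By Lemma 6 and (11), for sites $v\ne p$ there is a site $v'$ linked to $v$ with
$$\lambda(v',p)\le\theta\lambda(v,p),\qquad|p-v'|_v\le1. \tag{12}$$
By (6), repeating this step leads from $v$ to $p$ after finitely many links. We call the resulting sequence a *descent*.

**Lemma 7.** *Let $g\notin P$. If a descent from $P$ to $gP$ uses only links of level at most $k$, then $g(\infty)\neq\infty$ for every $z\in D(\zeta,c/\Lambda_k)$.*

*Proof.* The descent gives an identity $g=g_0E_{s_1}g_1\cdots E_{s_m}g_m$ in $G$, with $g_i\in P$. It therefore holds for every $z$. Put $y_i=g_iE_{s_{i+1}}\cdots g_m(\infty)$, so that $y_m=\infty$. At $\zeta$, (9) and (12) give
$$|y_i-\pi_{s_i}|\ge1/(\theta|t_{s_i}|).$$
So $E_{s_i}$ has derivative at most $\theta^2$ at $y_i$.

If $|z-\zeta|\le\eta/\Lambda_k$, then each $t_{s_i}$ and $\pi_{s_i}$ changes by $O(\eta)$. This follows from Proposition 3(iv), from (10), and from $\sum_{j\le k}\Lambda_j\le C\Lambda_k$. Fix a small $\delta>0$. If $y_i$ changes by at most $\delta$, then (9) shows that $y_{i-1}$ changes by at most $\theta\delta+C\eta$. This is at most $\delta$ when $\eta$ is small. The induction starts at $y_{m-1}=g_{m-1}(\pi_{s_m})$ and shows that $y_0=g(\infty)$ stays finite. ∎

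### C. Depth

Fix a small $c_0>0$. For distinct sites $a,b$, let $\operatorname{dep}(a,b)$ be the supremum of $h_v(a)$ and $h_v(b)$, where defined, over the sites $v$ with $|a-b|_v\ge c_0$. Put $\operatorname{dep}(a,a)=0$.

**Lemma 8.** *(a) If $|a-b|_v\ge\delta>0$ and $a\ne v$, then $h_v(a)\le\operatorname{dep}(a,b)+C(\delta)$.*

*(b) If $a$ and $b$ are joined by $m$ links of height at most $h$, then $\operatorname{dep}(a,b)\le h+C\log(m+1)$.*

*Proof.* (a) We may assume $|a-b|_v<c_0$. Choose $v'$ by (12) with $p=a$. Since $c_0$ is small, also $\lambda(v',b)\le\lambda(v,b)$. Hence $|a-b|_{v'}\ge\theta^{-1}|a-b|_v$.

Seen from $v$, one of $a,b$ is at distance at least $\delta/2$ from $v'$. By (11), seen from $v'$ it lies within $2/\delta$ of $v$. Its height seen from $v'$ is therefore at least $h_v(a)-1-2/\delta$. Repeat with this site in the role of $a$. After a number of steps depending only on $\delta$, the distance exceeds $c_0$.

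(b) We first show that, for any three sites,
$$\operatorname{dep}(a,b)\le\max\{\operatorname{dep}(a,e),\operatorname{dep}(e,b)\}+C. \tag{13}$$
Suppose $|a-b|_v\ge c_0$ and $a\ne v$. If $|a-e|_v\ge c_0/2$, apply (a) to $a,e$. Otherwise $|e-b|_v\ge c_0/2$ and $h_v(a)\le h_v(e)+1$, so apply (a) to $e,b$. This proves (13). By repeated bisection, it remains to treat one link $\{a,b\}$ of height $h$.

Let $v\ne a,b$ satisfy $|a-b|_v\ge c_0$. By (6) and (11), $\lambda(v,a)$ and $\lambda(v,b)$ are bounded. So $|v-b|_a$ is bounded, and $h_a(v)\le h+C$.

A descent $a=v_0,\dots,v_n=v$ has bounded length, and all $\lambda(v_i,v)$ are bounded. By (11), $|v-v_{i-1}|_{v_i}$ is bounded for $0<i<n$. With (12), this shows that all its links have height at most $h+C$. Finally $|a-v_{n-1}|_v\le\sum_{0<i<n}|v_{i-1}-v_i|_v\le C$, so $h_v(a)\le h+C$. The same holds for $b$. ∎

### D. Proof of Proposition 5

Add one letter at each end of $w$, and let $g$ be the corresponding product. Put $p=gP$ and take a descent $P=v_0,v_1,\dots,v_m=p$. Let $K$ be the largest level of its links. Since $\lambda(g)=|z\Delta_w|$ vanishes somewhere in $D(\zeta,c/\Lambda_k)$, Lemma 7 gives $K>k$.

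The segment of $g$ is covered by the segments spanned by the links. Let $d$ be the largest number of edges it shares with any one of them. It suffices to prove $d\ge q_K/K^C$.

Put $\lambda_i=\lambda(v_i,p)$, so that $\lambda_i\le\theta\lambda_{i-1}$. Let $v$ be the first site of a link of level $K$, and put $\lambda_*=\lambda(v,p)$.

*Step 1: locating the links.* For a tree edge $e=\{a,a'\}$, put
$$\beta(e)=\log\max\{\lambda(a,p),\lambda(a',p)\}.$$
If $e$ follows the group element $g'$ along the segment of a word, then $\beta(e)=\log\|g'^{-1}g\binom10\|+O(1)$. In particular, $\beta$ changes by $O(1)$ between consecutive edges of such a segment.

By (9) and (10), a word $W_s$ of level at most $K$ has norm $O(K^2)$. Repeated use of $W_{u\oplus l}=W_uW_l$ writes each of its prefixes as a product of $O(K)$ such words. So all its subwords have norm at most $\exp(CK\log K)$.

Put $L=K^2$. For large $K$, these bounds and (12) show that every edge $e$ and site $a$ on the segment of the link $\{v_i,v_{i+1}\}$ satisfy
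$$|\beta(e)-\log\lambda_i|\le L,\qquad\lambda(a,v_i)\le e^L. \tag{14}$$

*Step 2: a deep subsegment.* Moving along the segment of $g$ towards $p$, take the last edge with $\beta\ge\log\lambda_*+3L$. Let $a$ be its endpoint with the larger $\lambda(a,p)$. If there is no such edge, put $a=v_0$.

By (11) and the geometric decrease of $\lambda_i$, every $v_i$ preceding $v$ satisfies $|v_i-v|_p\le C\lambda_*^{-2}$. If the edge exists, (14) shows that it belongs to a link starting at such a $v_i$, and that $|a-v_i|_p\le\lambda_*^{-2}$. In both cases, for some constant $C_1\ge1$,
$$|a-v|_p\le C_1\lambda_*^{-2},\qquad\text{that is,}\qquad|a-p|_v\ge1/C_1 .$$

Let $b$ be the first site after $a$ with $\lambda(b,p)\le\lambda_*/(2C_1)$; the site $p$ qualifies. Then $b\ne v$, and (6) and (11) give $|b-p|_v\le1/(2C_1)$. Thus $|a-b|_v\ge1/(2C_1)$, and $h_v(b)$ is within $2$ of the height $h_*$ of the chosen link. By Lemma 8(a),
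$$\operatorname{dep}(a,b)\ge h_*-C. \tag{15}$$

*Step 3: a route through low links.* Every edge between $a$ and $b$ has $|\beta-\log\lambda_*|\le4L$. By (14), only $O(L)$ links of the descent contain such an edge. So the segment from $a$ to $b$ splits into $O(L)$ pieces, each of length at most $d$ and each lying in the segment of one link.

Take the first path edge $(u,l)$ whose denominators are both at least $d$, and let $j$ be the larger of their levels. Then $q_j\le Cd$, and we may assume $j\le K$. Each piece lies in one word $W_s$ of level at most $j$, or in two consecutive factors $W_u,W_l$. The factorization of prefixes joins its ends by $O(K)$ links of level at most $j$.

Hence $a$ and $b$ are joined by $O(K^3)$ such links. Lemma 8(b), (15) and the comparison of heights with levels give $K\le j+C\log K$. Since the digits are bounded, $d\ge q_K/K^C$. ∎

## VI. Density of Eigenvalues

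*Proof of Theorem 2(b).* Since the digits are bounded, multiplying the radius $1/\Lambda_k$ by a constant amounts to changing $k$ by $O(1)$. So the right-hand inequality is (8) with $L=q_k$.

For the left-hand inequality, let $D=D(\zeta,c/\Lambda_k)$ and $m=\lfloor q_k/k^C\rfloor-1$, as in Proposition 5. Put $n=\lfloor2^{m/2}\rfloor$. Call a word of length $n$ *good* if it contains no word of $\mathcal L$ of length $m$. A random word fails to be good with probability $O(nm2^{-m})$.

If $w$ is good, the determinants of its subwords and of their one-letter extensions have no zeros in $D$. Let $u$ be a nonempty subword, and let $u'$ be obtained by deleting one end letter. The two extensions of $u$ at that end have determinants $z\Delta_u\mp\Delta_{u'}$. So the holomorphic function $\Delta_{u'}/(z\Delta_u)$ omits $0$ and $1$ on $D$.

At $\zeta$, the modulus of this function lies between $c/n$ and $Cn$. Indeed, $\Delta_{u'}/\Delta_u$ is a continued fraction whose successive convergents differ by the reciprocal of a product of two determinants. By (6), each difference is at most $4$. The reciprocal ratio is $z$ plus or minus a ratio of the same kind.

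Schottky's theorem now bounds these ratios above and below by fixed powers of $n$ on the concentric disc of half the radius. Up to sign, the entries of $T_wU_+$ are the determinants of $w$ with neither, one or both end letters deleted. Hence, on the smaller disc,
$$\log\|T_w\|=\log|\Delta_w|+O(\log n)\qquad\text{for good }w .$$
The first term on the right is harmonic. Take expectations, use (3), and integrate against $\nabla^2f$, where $f$ is a cutoff for $D(\zeta,c/4\Lambda_k)$. This gives
$$n\,\mu\big(D(\zeta,c/4\Lambda_k)\big)\le C\log n+Cn^2m2^{-m}.$$
So the mass of this disc is $O(m2^{-m/2})$, as required. ∎

*Proof of Theorem 2(c).* The formula for the mass follows from (b), because $q_{k+1}\asymp q_k$, $\Lambda_{k+1}\asymp\Lambda_k$ and $k\asymp\log q_k$. Lemma 2 then gives the upper bound on the distance to $\operatorname{spec}H_N$.

For the lower bound, put $m_N=\lceil3\log_2N\rceil$. The first $N$ letters contain a word of $\mathcal L$ of length $m_N$ with probability $O(N^{-2}\log N)$. Almost surely this happens for only finitely many $N$. Take the least large $k$ with $q_k/k^C\ge m_N$. Proposition 5 gives
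$$\operatorname{dist}(\zeta,\operatorname{spec}H_N)\ge c/\Lambda_k=(\log N)^{-1/\kappa(\alpha)+o(1)}.$$

Both $\log q$ and $\log\Lambda$ are additive under concatenation, up to a bounded error. So $\kappa(\alpha)$ exists when the digits are eventually periodic. Proposition 3(i) gives the value $\kappa_{\rm g}$ for the period $(1)$, and values tending to $\frac13$ for the period $(n)$ as $n\to\infty$. For the period $\mathbf a$, the value lies between $\log q(\mathbf a)/\log(C\Lambda(\mathbf a))$ and $\kappa$. Hence
$$\sup\{\kappa(\alpha):\alpha\text{ a quadratic irrational}\}=\kappa. \tag{16}$$

Given two periods $\mathbf a,\mathbf b$ and $0\le\tau\le1$, follow an initial digit $2$ by the blocks $\mathbf a^{\lfloor\tau m\rfloor}\mathbf b^{\,m-\lfloor\tau m\rfloor}$, for $m=1,2,\dots$. The resulting $\kappa(\alpha)$ exists and is continuous in $\tau$. This produces all intermediate values. ∎

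*Proof of Theorem 1.* Take $\varepsilon=C_1(\log N)^{-1/\kappa}$ with $C_1$ large. By Theorem 2(a), every disc $D(\zeta,\varepsilon)$ with $\zeta\in\Gamma$ has mass at least $N^{-1/4}$. Lemma 2 gives the upper bound, simultaneously for all $\zeta$. The lower bound follows from (16) and Theorem 2(c), applied to the countably many quadratic irrationals. ∎

## VII. Conclusion and Open Questions

A matrix of size $N$ contains all words only up to a length of order $\log N$. Balanced words of that length locate the edge with an accuracy that depends on the continued fraction of their slope. The tips of the spectral curves are approached at least as fast as the edge of a Hermitian chain. The slowest points lie elsewhere, and are approached no faster than $(\log N)^{-1.628}$.

Three questions remain open here.

1. We have not evaluated $\kappa$. We conjecture that $\kappa=\kappa_{\rm g}$.
2. Our upper bound on the mass is proved only at badly approximable slopes. We expect (8) to be sharp at all slopes, and the factor $k^C$ to be unnecessary.
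3. Our results concern the outer edge only. They give no rate at which eigenvalues fill the region inside it.

## Appendix: Scaling of the Traces

We prove Proposition 3. By (4) and (5), the traces $y_j$ at consecutive Farey neighbours of a vertex with trace $x$ satisfy
$$y_{j+1}+y_{j-1}=xy_j,\qquad y_{j+1}y_{j-1}=x^2+y_j^2. \tag{A1}$$

### 1. Positivity

Call a pair $(u,l)$ of nonzero complex numbers *narrow* if $\arg l\le0\le\arg u$ and its *angle* $\arg u-\arg l$ is at most $\pi/2$. We need two observations.

**(O1)** *Suppose that $(y_n,y_{n+1})$ is narrow, and that $(y_0,y_{-1})$ is narrow or $y_{-1}=0$. If $x$ is real, so are $y_n$ and $y_{n+1}$.*

Indeed, (A1) gives
$$\operatorname{Im}x\sum_{j=0}^n|y_j|^2=\operatorname{Im}(y_{n+1}\bar y_n)+\operatorname{Im}(y_{-1}\bar y_0),$$
and both terms on the right are nonpositive.

**(O2)** *Suppose that $(u,l)$ is narrow with angle $\pi/2$. Let $v,v'\ne0$ lie in the sector between them, with $v+v'=ul$ and $vv'=u^2+l^2$. Then one of $u,l$ is real, and $v,v'$ have the argument of the other.*

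Indeed, $vv'$ has the argument of $u^2$ or of $l^2$. This puts $v$ and $v'$ on the same side of the sector. Now compare arguments in $v+v'=ul$.

**Lemma 9.** *Let $r\in(0,\frac12]$ be rational, and let $(u,l)$ be an edge of its path. At $z_r$, the pair $(t_u,t_l)$ is narrow, has non-real entries, and has $\min(|t_u|,|t_l|)\le2$. Its angle is less than $\pi/2$ unless $(u,l)=(0,1)$.*

*Proof.* Move along the arc in (R2), including its endpoint. Near infinity, $\arg t_{p/q}$ tends to $\frac\pi2(qr-p)$, so the strict assertions about arguments hold there. They are open conditions, because the angle at $(0,1)$ is identically $\pi/2$. At a limit point the pairs are still narrow, by (6).

If a path vertex had real trace there, (O1) or its conjugate would give a Farey triangle with real traces. All traces would then be real, contrary to $t_1=-it_0$. Now (O2) excludes the angle $\pi/2$ at every edge after the first. So the assertions hold on the whole arc.

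Suppose that an edge has traces $x,y$ with moduli greater than $2$. One opposite trace $v$ has $|v|\ge|xy|/2>\max(|x|,|y|)$. The next trace $xv-y$ then has modulus greater than $|xv|/2$, and likewise $yv-x$ exceeds $|yv|/2$. By induction, all traces on that side have modulus greater than $2$. But one side contains $t_\infty=0$ and the other contains $t_r=2$. ∎

### 2. Fans

A *fan* of length $n\in\{1,2,\dots,\infty\}$ is a solution $x,y_{-1},\dots,y_{n+1}$ of (A1), with all moduli at least $1$, such that:

* the pairs $(y_0,y_{-1})$, $(y_n,y_{n+1})$ and $(y_j,x)$ for $0\le j\le n$ are narrow;
* $\min(|x|,|y_j|)\le2$ for $0\le j\le n$;
* $|x|,|y_0|,|y_n|\le6$.

For $n=\infty$ the conditions at the far end are omitted. The complex conjugate of a fan is a *mirror fan*. Reversing a finite fan gives a fan.

Let $r=[a_1,\dots,a_N]$, and put $a_{N+1}=\infty$. At $z_r$, the traces
$$x=t_{p_k/q_k},\qquad y_j=t_{(jp_k+p_{k-1})/(jq_k+q_{k-1})}\qquad(1\le k\le N)$$
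form fans and mirror fans alternately, of lengths $a_{k+1}$. This follows from Lemma 9 and two remarks. For $k=N$ we have $x=2$, so $y_j=y_0\pm2ij$ stays in the quadrant of $y_0$. If $|x|>2$, then $|y_0|,|y_1|\le2$, so (4) gives $|x|^2\le4|x|+8$ and $|x|<6$.

In a finite fan, $x$ is not real. Otherwise (O1) gives a positive solution of (4), and all entries of such a solution exceed $2$. By (O2), all the pairs $(y_j,x)$ then have angle in $(0,\pi/2)$.

In an infinite fan, $x=2$. Otherwise $y_j=A\sigma^j+B\sigma^{-j}$, with $x=\sigma+\sigma^{-1}$, $|\sigma|\ge1$ and $AB\ne0$. If $|\sigma|=1$, the averages of $y_j$ tend to zero. This is impossible for numbers of modulus at least $1$ in one quadrant. If $|\sigma|>1$, staying in a quadrant forces $\sigma>1$, so both $x$ and eventually $|y_j|$ exceed $2$.

Thus an infinite fan has $y_j=2i(b+j)$. Narrowness of $(y_0,y_{-1})$ and compactness place $b$ in a fixed rectangle
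$$\mathcal B=\{0\le\operatorname{Re}b\le1,\ -3\le\operatorname{Im}b\le-c\}.$$
The initial triples $(x,y_0,y_1)$ of all fans form a compact set. Those of fans with lengths tending to infinity accumulate only at infinite fans.

Put $\varphi_j=\log(y_j/x)$, with principal branches. Then (A1) gives
$$\varphi_{j+1}+\varphi_{j-1}=\log(1+e^{2\varphi_j})\qquad(0\le j\le n). \tag{A2}$$
The *entry* and *exit states* of a fan are the points $\big(\varphi_j,\frac12(\varphi_{j+1}-\varphi_{j-1})\big)\in\mathbb C^2$ for $j=0$ and $j=n$. For a mirror fan, apply $(\varphi,\chi)\mapsto(-\bar\varphi,\bar\chi)$ to the states of its conjugate.

In both cases the state at an edge $(u,l)$ is $\big(\log(t_u/t_l),\frac12\log(t_{\rm ahead}/t_{\rm behind})\big)$. So the exit state of one fan is the entry state of the next. Near the compact set of all states, the state and the four traces are holomorphic functions of each other. The map $F_n$ from entry to exit is holomorphic, and has Jacobian $1$ by (A2).

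### 3. One digit

For $V=(V^1,V^2)\in\mathbb C^2$, put $Q(V)=\operatorname{Im}(V^2\overline{V^1})$. Passing to mirror fans preserves $Q$ and norms, so the following lemma applies to them too.

**Lemma 10.** *Take two fans of finite length $n$, with entry states $\xi,\xi+V$ and exit states $\xi',\xi'+V'$. Put $A=DF_n(\xi)$ and $\tilde A=DF_n(\xi+V)$.*

*(a) $Q(V')-Q(V)\ge c(|V|^2+|V'|^2)$.*

*(b) $|V'|\le Cn^3|V|$. If $Q(V)\ge0$, then $|V'|\ge cn^3|V|$.*

*(c) $|V'-AV|\le Cn^3(|V|+|V'|)|V|$, and $\|\tilde A-A\|\le Cn^3(|V|+|V'|)$.*

*(d) $F_n$ is holomorphic and bounded on the ball of radius $cn^{-3}$ about $\xi$.*

*(e) For two sufficiently long fans, possibly of different or infinite lengths, $Q(V)\ge0$ implies $|V|\le C|\delta x|$. Here $\delta$ denotes the difference between the two fans.*

*Parts (a), (b) and (e) also hold for tangent vectors, with $V'=AV$.*

*Proof.* Put $I_j=\operatorname{Im}(\delta\varphi_{j+1}\overline{\delta\varphi_j})$. Let $\tau_j$ be the mean of $\tanh$ on the segment joining the two values of $\varphi_j$. By (A2),
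$$I_j-I_{j-1}=\operatorname{Im}\tau_j\,|\delta\varphi_j|^2\ge0, \tag{A3}$$
since $\operatorname{Im}\tanh>0$ on the strip $0<\operatorname{Im}\varphi<\pi/2$. Moreover,
$$Q(V)=\tfrac12(I_{-1}+I_0),\qquad Q(V')=\tfrac12(I_{n-1}+I_n).$$
Take the indices $j=0,1$ if $n=1$, and $j=1,2$ otherwise. The corresponding $\varphi_j$ lie in a fixed compact subset of the open strip, so $\operatorname{Im}\tau_j\ge c$. By (A2), these two differences $\delta\varphi_j$ control $|V|$. Reversal gives the same for $V'$. This proves (a).

For long fans, write $x=2\cosh\ell$ and
$$y_j=ix\,\frac{\sinh((b+j)\ell)}{\sinh\ell}. \tag{A4}$$
This solves (A1), and $(x,b)$ is a holomorphic chart for states on a convex neighbourhood of $\{2\}\times\mathcal B$.

In this chart, write $V=P_1\delta x+P_2\delta b$, where $P_1,P_2$ are the means of the partial derivatives along the segment. For two points of $\{2\}\times\mathcal B$ we have $\varphi_j=\log(i(b+j))$, so $I_j\to0$. Then (A3) gives $Q(P_2)<0$, and the tangent version gives the same when the points coincide. By compactness, $Q(P_2)\le-c$ nearby. So $Q(V)\ge0$ forces $|\delta b|\le C|\delta x|$, proving (e).

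For bounded $n$, parts (b)–(d) follow from compactness and reversibility. For large $n$, let $(x,b)$ and $(x,b')$ be the coordinates of the fan and of its reversal. Comparing the two forms of (A4) gives $(n+b+b')\ell=i\pi m$ with $m$ odd, and we may take $m>0$. If $m\ge3$, there is $j\le n$ with $j|\ell|=3\pi/2+O(|\ell|)$. Then $y_j=-2i|\ell|^{-1}(1+o(1))$, which is outside the first quadrant. Hence
$$x=g_n(b+b'),\qquad g_n(\beta)=2\cos\frac\pi{n+\beta}. \tag{A5}$$

On bounded sets, $g_n'=2\pi^2n^{-3}(1+O(1/n))$ and $g_n''=O(n^{-4})$. Thus, in these charts, $F_n$ is $(x,b)\mapsto(x,g_n^{-1}(x)-b)$, and
$$\delta b'=-\delta b+\frac{\delta x}{g_n'(b+b')}\big(1+O(|V|+|V'|)\big).$$
The charts are fixed and have bounded derivatives. This gives (c), (d) and the upper bound in (b). The lower bound in (b) follows using (e). ∎

### 4. Many digits

A *chain* is a sequence of fans and mirror fans, taken alternately, in which each exit state is the next entry state. Let its lengths be $n_1,\dots,n_k$, and let $A_1,\dots,A_k$ be the derivatives of the corresponding maps.

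Take two chains with the same lengths and the same initial orientation, and let $V_0,\dots,V_k$ be the differences of their states. Then
$$|V_j|\le C(e^{-cj}+e^{-c(k-j)}). \tag{A6}$$
Indeed, the bounded numbers $Q_j=Q(V_j)$ satisfy $Q_{j+1}-Q_j\ge c(|Q_j|+|Q_{j+1}|)$ by Lemma 10(a). So positive values grow exponentially forwards, and negative values grow exponentially backwards. This bounds $|Q_j|$, and Lemma 10(a) then bounds $|V_j|$.

**Lemma 11.** *Along a chain, suppose that nonzero vectors $V_j$ satisfy*
$$Q(V_j)\ge0,\qquad|V_j|\asymp n_j^3|V_{j-1}|,\qquad|V_j-A_jV_{j-1}|\le\epsilon_j|V_j|,$$
*with $\sum\epsilon_j\le C$. Then $|V_k|\asymp\|A_k\cdots A_1\|\,|V_0|$.*

*Proof.* Put $Z_k=(1,-i)$ and $Z_{j-1}=A_j^{-1}Z_j$. By Lemma 10(a), $Q(Z_j)\le-c|Z_j|^2$. By compactness, $|\det(V,Z_j)|\asymp|V||Z_j|$ whenever $Q(V)\ge0$.

Let $d_j=\det(V_j,Z_j)$. Since $d_{j-1}=\det(A_jV_{j-1},Z_j)$, Lemma 10(a,b) gives $|d_j|\asymp|d_{j-1}|$. Also $|d_j-d_{j-1}|\le C\epsilon_j|d_j|$. Hence $\big|\log|d_j/d_{j-1}|\big|\le C\epsilon_j$, and
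$$|V_k|/|V_0|\asymp|Z_0|/|Z_k|.$$
The same applies to the exact solutions starting at $(1,0)$ and $(0,1)$. So this ratio is comparable to the norm of the product. ∎

Every string $\mathbf a$ occurs as the lengths of a chain, for instance at the tip of $[2,\mathbf a]$. Define $\Lambda(\mathbf a)=\|A_k\cdots A_1\|$ using one such chain. Lemma 11, with (A6) and Lemma 10(c), shows that another choice changes $\Lambda$ only by a bounded factor.

Every exact solution with $Q(V_0)\ge0$ grows by a factor comparable to $\Lambda$. This gives $\Lambda(\mathbf{ab})\asymp\Lambda(\mathbf a)\Lambda(\mathbf b)$. Lemma 10(b) gives $\Lambda(n)\asymp n^3$, and Lemma 10(a) gives exponential growth.

For strings of ones, alternate the fan
$$x=y_{-1}=y_2=\tfrac12(3-i\sqrt3),\qquad y_0=y_1=\bar x$$
with its mirror. Linearizing (4), the variations of the successive central traces satisfy $\delta_{k+1}+\delta_{k-1}=\omega\delta_k$ and $\delta_{k+1}+\delta_{k-1}=\bar\omega\delta_k$ alternately. Here
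$$\omega=\frac{\bar x^2-2x}{2\bar x-3},\qquad|\omega|^2=7.$$
The two-step matrix has determinant $1$ and trace $|\omega|^2-2=5$. Its larger eigenvalue is $(5+\sqrt{21})/2$. This proves Proposition 3(i).

### 5. Dependence on $z$

Fix $\mathbf a=(a_1,\dots,a_k)$ with $a_1\ge2$, and write $\Lambda^{(j)}=\Lambda(a_1,\dots,a_j)$. Let $\xi_j(z)$ be the state at the edge joining $p_{j-1}/q_{j-1}$ to $p_j/q_j$. Take two tips $z,\tilde z$ whose expansions begin with $\mathbf a$, and put $V_j=\xi_j(\tilde z)-\xi_j(z)$.

The first digit needs separate treatment. After conjugation, the traces $t_0$ and $t_{1/j}$ satisfy (A1), with $y_0=0$ and $y_1=ix$. Since $\varphi_1=i\pi/2$ is constant, $I_1=0$. By Lemma 9, (A3) applies for $2\le j\le a_1$, so $Q(V_1)\ge0$.

These traces have the form (A4) with $b=0$. The argument for infinite fans shows that $x\to2$ as $a_1\to\infty$. For large $a_1$, the derivation of (A5) therefore gives $x=g_{a_1}(b')$. It follows that
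$$|z-2|\le Ca_1^{-2},\qquad|V_1|\asymp a_1^3|\tilde z-z|,$$
and that $\xi_1$ is holomorphic and bounded on $D(z,ca_1^{-3})$. For bounded $a_1$ these statements follow from compactness, since $z=t_0$ is a holomorphic function of $\xi_1$.

Now Lemmas 10 and 11 and (A6) give $Q(V_k)\ge0$, $Q(\xi_k'(z))\ge0$, and
$$|V_k|\asymp\Lambda(\mathbf a)|\tilde z-z|,\qquad|\xi_k'(z)|\asymp\Lambda(\mathbf a). \tag{A7}$$

Take $z=z_r$ with $r=[\mathbf a]$. The next fan is infinite, so Lemma 10(e) gives $|t_r'(z_r)|\asymp\Lambda(\mathbf a)$. If the next digit of $\tilde z$ is $n$, then $|V_k|\le Cn^{-2}$. For large $n$ this follows from Lemma 10(e) and (A5), and for bounded $n$ it is trivial.

By (A7), this is the estimate in Proposition 3(iii) for rational slopes. It shows that $z_r$ has a limit as $r$ tends to an irrational. Applied to the two expansions of a rational, it gives continuity from both sides there. This proves (iii).

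Finally, keep $z$ as a tip whose expansion begins with $\mathbf a$, and let $\tilde z$ be any complex number with $h=|\tilde z-z|\le\eta/\Lambda(\mathbf a)$. We claim that, for suitable constants $M$ and $\eta$,
$$|V_j|\le M\Lambda^{(j)}h\qquad(j\le k). \tag{A8}$$
This holds for $j=1$. If it holds for $j<m$, then Lemma 10(d) and Cauchy's estimate show that the step producing $V_{j+1}$ differs from its linearization by $O((M\Lambda^{(j+1)}h)^2)$. Therefore
$$|V_m|\le C\Lambda^{(m)}h+C\sum_{j\le m}\frac{\Lambda^{(m)}}{\Lambda^{(j)}}(M\Lambda^{(j)}h)^2\le C'(1+M^2\eta)\Lambda^{(m)}h .$$
Choosing $M$ large and then $\eta$ small closes the induction. Since traces are holomorphic functions of states, (A8) gives the remaining assertion of (ii).

For badly approximable $\alpha$, pass to the limit along its convergents. The fans at $z_\alpha$ have bounded lengths, so they belong to a compact family in which all the pairs $(y_j,x)$ have angle in $(0,\pi/2)$. This gives the bounds on traces and angles in (iv), and (A8) gives the last estimate. ∎
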